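# Gradients and Inverse Regression: A Sharp Comparison for Any Number of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gradient outer product $\Gamma$ and the covariance $\Omega$ of the inverse regression are two basic matrices in supervised dimension reduction. Wu, Guinney, Maggioni and Mukherjee (2010) related them when the regression function depends on one direction. We relate them for any number of directions. Let $S$ be the trace of $\Gamma$ in units of the noise, and let $\lambda_k$ be the standardized eigenvalues of $\Omega$. We prove that $\sum_k k^2\lambda_k/\log(ek)\le CS$ for smooth additive noise and any design satisfying a logarithmic Sobolev inequality, including designs on manifolds. For Gaussian design and noise we determine the largest possible $\lambda_d$, up to absolute constants, for every $d$ and $S$. At fixed $S$ it has order $d^{-3}$, whereas the known information inequalities give $d^{-1}$. The single-direction identity between the two matrices can hold with $d$ balanced directions, and its least possible constant then has order $d^2/\log d$.

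**Keywords:** gradient outer product, inverse regression, dimension reduction, multi-index models, logarithmic Sobolev inequality

## 1. Introduction

A response measured together with many explanatory variables often depends on only a few linear combinations of them. Two families of methods search for these combinations. Inverse regression methods (Li, 1991; Duan and Li, 1991) use $\Omega=\operatorname{cov}(\mathbb E(X\mid Y))$. Gradient methods (Xia et al., 2002; Mukherjee and Zhou, 2006) use $\Gamma=\mathbb E(\nabla f\,\nabla f^T)$, where $f$ is the regression function. It is natural to ask how much of the signal in $\Gamma$ can be visible in $\Omega$.

Wu et al. (2010, Theorem 10) addressed this question for one direction. With $\Sigma=\operatorname{cov}(X)$, their relation is
$$\Gamma=\kappa\,\Sigma^{-1}\Omega\,\Sigma^{-1}\tag{1}$$
for a scalar $\kappa$. For several directions they approximate $\Gamma$ by a sum of local inverse regression matrices. That approximation does not involve $\Omega$ itself.

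Two other lines of work bear on the question. The first consists of information inequalities. For Gaussian design and noise of variance $\sigma^2$, the van Trees inequality (Gill and Levit, 1995) bounds the $d$-th eigenvalue $\lambda_d$ of $\Sigma^{-1}\Omega$ by that of $\Sigma\Gamma/\sigma^2$. This gives $\lambda_d\le S/d$, where $S=\operatorname{tr}(\Sigma\Gamma)/\sigma^2$. The capacity of the Gaussian channel gives $\lambda_d\le\log(1+S)/d$. Aras et al. (2019) and Baptista et al. (2022) bound mutual information by gradients under logarithmic Sobolev inequalities.

The second line studies $\lambda_d$ directly, because it governs the accuracy of sliced inverse regression. The closest work to ours is Huang et al. (2023). For Gaussian design they prove the tight bound $\lambda_d\le C\log d/d$ under a sliced stability condition. They also prove that $\lambda_d$ is exponentially small with high probability when the link is drawn from a Gaussian process and the noise is bounded. Neither result involves $\Gamma$.

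This paper contributes (1) an inequality between $\Gamma$ and the whole spectrum of $\Omega$, with no index structure or linearity condition, (2) the exact order of the largest possible $\lambda_d$ for all $d$ and $S$ in the Gaussian model, and (3) the exact order of the least constant in (1) for $d$ balanced directions. At fixed $S$ the bound on $\lambda_d$ improves the deterministic bounds above by a factor of order at least $d^2$, and no further improvement is possible.

## 2. A Framework for Comparing the Two Matrices

We consider the model
$$Y=f(X)+\sigma\xi,\qquad X\in\mathbb R^p,\quad\sigma>0,$$
where $f$ is locally Lipschitz and square integrable, and $\xi$ is independent of $X$. Write $\operatorname{Ent}(U)=\mathbb EU\log U-\mathbb EU\log\mathbb EU$. We use two conditions.

**(D)** There is a positive definite matrix $A$ such that $\operatorname{Ent}(u(X)^2)\le2\,\mathbb E(\nabla u^TA\nabla u)$ for all locally Lipschitz, square integrable $u$.

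**(N)** The variable $\xi$ has a positive $C^2$ density $\phi$, and
$$K=\int\frac{\max_{|s|\le1,\ 0\le j\le2}|\phi^{(j)}(y+s)|^2}{\min_{|s|\le1}\phi(y+s)}\,dy<\infty .$$

Condition (D) is a logarithmic Sobolev inequality (see Ledoux, 2001, Chapter 5). It holds for Gaussian $X$ with $A=\Sigma$, and for bounded perturbations of strongly log-concave laws. It also holds for densities bounded above and below on a compact connected submanifold. In that case $A$ is a multiple of the identity and $\nabla$ is the gradient on the manifold, viewed in $\mathbb R^p$. Condition (N) holds for Gaussian, logistic and Student noise.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^{-1}\Omega$, extended by zeros. The *Gaussian model* is the case of Gaussian $X$, $A=\Sigma$ and standard normal $\xi$. The constants $c,C$ and those implicit in $\lesssim$ depend only on $K$. In the Gaussian model they are absolute.

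### 2.1 Illustration with One Direction

We first record the single-direction relation in a precise form. The arguments are standard.

**Proposition 1** *Let $f(x)=g(\beta^Tx)$. Suppose that $\Sigma$ is invertible, $\Gamma$ is finite, $\mathbb E(X\mid\beta^TX)$ is affine in $\beta^TX$, and $\Omega\ne0$. Then (1) holds. In the Gaussian model $\lambda_1\le\operatorname{var}f(X)/\operatorname{var}Y$ and $\kappa\ge\operatorname{var}Y$, and $\kappa=\operatorname{var}Y$ exactly when $g$ is affine.*

**Proof** The vector $\mathbb E(X\mid Y)-\mathbb EX$ is a multiple of $\Sigma\beta$. Hence $\Gamma$ and $\Sigma^{-1}\Omega\Sigma^{-1}$ are both multiples of $\beta\beta^T$, which gives (1).

In the Gaussian model, the maximum entropy property of the normal law bounds the mutual information on both sides:
$$-\tfrac12\log(1-\lambda_1)\le I(X;Y)\le\tfrac12\log(\operatorname{var}Y/\sigma^2).$$
This is the bound on $\lambda_1$. Now $\kappa=\operatorname{tr}(\Sigma\Gamma)/\lambda_1$, and the Gaussian Poincaré inequality $\operatorname{var}f(X)\le\operatorname{tr}(\Sigma\Gamma)$ is strict unless $f$ is affine. For affine $f$, joint normality gives $\Omega=\Sigma\Gamma\Sigma/\operatorname{var}Y$. ■

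The linearity condition and $\Omega\neq0$ are left implicit in Wu et al. (2010). For linear $g$ they state $\kappa=\operatorname{var}Y\,(1-\sigma^2/\operatorname{var}Y)^2$. That calculation replaces $\mathbb E(f(X)\mid Y)$ by $Y$, and Proposition 1 corrects it in the Gaussian model.

### 2.2 Gradient Outer Product and the Spectrum of the Inverse Regression

Our first theorem places no restriction on the number of directions. It is proved in Section 3.

**Theorem 2** *Assume (D) and (N), and let $\operatorname{tr}(A\Gamma)\le S\sigma^2$ with $S>0$. Then*
$$\sum_{k\ge1}\frac{k^2}{\log(ek)}\,\lambda_k\le CS,\tag{2}$$
*and for every $k\geq1$*
$$\lambda_k\le C\min\left\{\frac S{k^3}\Big(1+\frac{\log(ek)}{\log(e+k^2/S)}\Big),\ \frac{\log(1+S)}k,\ 1\right\}.\tag{3}$$
*If $\xi$ is standard normal and $S\le1$, then also*
$$\sum_{k\ge2}\lambda_k\le\frac{CS}{\log(e/S)}.\tag{4}$$

These bounds are sharp, including their logarithms. In the Gaussian model the largest possible $\lambda_1$ is $S/(1+S)$, by the argument of Proposition 1. For $d\ge2$ define
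$$\Psi_d(S)=\begin{cases}\dfrac{S}{d\,(d^2+\log(1/S))},&0<S<1,\\[3mm]\dfrac{S}{d^3}\,\dfrac{\log(ed)}{\log(ed^2/S)},&1\le S\le d^2,\\[3mm]\min\Big\{1,\dfrac{\log S}{d}\Big\},&S>d^2.\end{cases}$$

**Theorem 3** *Let $d\ge2$ and $S>0$. Every Gaussian model with $\operatorname{tr}(\Sigma\Gamma)\le S\sigma^2$, in any ambient dimension, satisfies*
$$\lambda_d\le C\,\Psi_d(S).$$
*Conversely, for $X\sim N(0,I_d)$ and $\sigma=1$ there is a bounded, Lipschitz, $C^\infty$ function $f$ with*
$$\Gamma=\frac Sd\,I_d\qquad\text{and}\qquad\lambda_d\ge c\,\Psi_d(S).$$

The examples are built in Section 4. Adding irrelevant coordinates turns them into $d$-index models in any dimension $p\ge d$.

In particular, the level $\log d/d$ of Huang et al. (2023) requires $S\gtrsim d^2$ in the Gaussian model, and it is reached at $S=d^2$. The weights in (2) are also optimal. Suppose nonnegative nondecreasing weights satisfy $\sum_kw_k\lambda_k\le CS$ in all Gaussian models. The example with $2d$ directions and $S=4d^2$ then gives $w_d\lesssim d^2/\log(ed)$.

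### 2.3 The Constant of Proportionality

Call a model *$\omega$-balanced of rank $d$* if $\Sigma\Gamma$ has exactly $d$ nonzero eigenvalues, each at least $\omega$ times their average.

**Corollary 4** *If a Gaussian model is $\omega$-balanced of rank $d$ and satisfies (1), then*
$$\kappa\ge c\,\omega\,\sigma^2\frac{d^2}{\log(ed)}.$$
*There is an absolute $\omega>0$ such that, for every $d\ge2$, some $\omega$-balanced Gaussian model of rank $d$ satisfies (1) exactly with $\kappa\le C\sigma^2d^2/\log(ed)$.*

## 3. Bounding the Inverse Regression

We partition the range of $f$ and approximate the noise density by a linear function on each cell. Bounding eigenvalues by piecewise polynomial approximation is a classical idea (Birman and Solomyak, 1967). Here the error on a cell depends on the logarithm of its probability, and the gradient controls these logarithms.

Rescale so that $\sigma=1$, and put $Z=A^{-1/2}(X-\mathbb EX)$ and $T=f(X)-\mathbb Ef(X)$. We may take $Y=T+\xi$. In this section $\Omega$ denotes $\operatorname{cov}(\mathbb E(Z\mid Y))$, whose eigenvalues are the $\lambda_k$.

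Condition (D) implies the Poincaré inequality and, by Herbst's argument, sub-Gaussian tails (Ledoux, 2001, Chapter 5). Thus
$$\mathbb ET^2\le S,\quad\operatorname{Ent}(T^2)\le2S,\quad\operatorname{cov}Z\preceq I,\quad\mathbb Ee^{v\cdot Z}\le e^{|v|^2/2}.$$
In particular $\lambda_k\le1$. The variational formula for entropy gives, for every random variable $G\ge0$,
$$\mathbb E(T^2G)\le S\,(2+\log\mathbb Ee^G).\tag{5}$$
For unit $v$ we have $\mathbb Ee^{(v\cdot Z)^2/4}\le\sqrt2$. If $B$ has probability $q>0$, Jensen's inequality therefore gives $\mathbb E((v\cdot Z)^2\mid B)\le4\log(\sqrt2/q)$. By Cauchy–Schwarz, for any real random variable $U$,
$$|\mathbb E(ZU1_B)|^2\lesssim q\log(e/q)\,\mathbb E(U^21_B).\tag{6}$$

### 3.1 Local Contributions

For an interval $J$ with $q_J=\mathbb P(T\in J)>0$, write $1_J=1\{T\in J\}$. For an orthogonal projection $P$, define
$$M_J(y)=\mathbb E(Z\phi(y-T)1_J),\quad\rho_J(y)=\mathbb E(\phi(y-T)1_J),\quad\mathcal D_J(P)=\int\frac{|PM_J|^2}{\rho_J}\,dy.$$
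We omit the subscript when $J=\mathbb R$. Then $\rho$ is the density of $Y$, and
$$\Omega=\int\frac{MM^T}{\rho}\,dy.\tag{7}$$
Suppose the kernel of $P$ has dimension at most $n$. For any countable partition of $\mathbb R$ into intervals, ignoring null cells, Ky Fan's principle and Cauchy–Schwarz give
$$\sum_{k>n}\lambda_k\le\operatorname{tr}(P\Omega)\le\sum_J\mathcal D_J(P).\tag{8}$$

**Lemma 5** *Let $J\subset[t-1,t+1]$, $a_J=\mathbb E(Z1_J)$ and $b_J=\mathbb E(Z(T-t)1_J)$. Then*
$$\mathcal D_J(P)\lesssim q_J\log(e/q_J),\tag{9}$$
$$\mathcal D_J(P)\lesssim\frac{|Pa_J|^2+|Pb_J|^2}{q_J}+\log(e/q_J)\,\mathbb E((T-t)^41_J).\tag{10}$$

**Proof** Let $\overline\phi(y)^2$ and $\underline\phi(y)$ be the numerator and denominator in (N), evaluated at $y-t$. Then $\rho_J\ge q_J\underline\phi$. By (6), $|M_J|^2\lesssim\overline\phi^2q_J^2\log(e/q_J)$, and integration gives (9).

Taylor's formula gives
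$$M_J(y)=\phi(y-t)a_J-\phi'(y-t)b_J+\mathbb E(ZU_y1_J),\qquad|U_y|\le\overline\phi(y)(T-t)^2.$$
Apply (6) to the last term and integrate to obtain (10). ■

### 3.2 A Graded Partition

For an integer $N\ge1$ take the knots
$$t_i=\frac{i^4}{4N^3}\quad(0\le i\le N),\qquad t_i=\frac N4+i-N\quad(i\ge N).$$
The cells are $J_0=(-t_1,t_1)$ and, for $i\ge1$, $J_i=[t_i,t_{i+1})$ and $J_{-i}=-J_i$. Lemma 5 applies to them with $t=0$, $t_i$ and $-t_i$ respectively. Call a cell *inner* if $|i|<N$ and *outer* otherwise.

Let $i_N$ and $q_N$ be the index and the probability of the cell containing $T$. Define a single random variable for all the partitions:
$$G=\log\Big(1+\sum_{N\ge1}\frac1{N^2(1+|i_N|)^2q_N}\Big).$$
Summing over cells shows that $\mathbb Ee^G\le C$. Hence $\mathbb EG\lesssim1$, and $\mathbb E(T^2G)\lesssim S$ by (5). Since $|i_N|\le N+|T|$,
$$\log(e/q_N)\lesssim G+\log(2+N+|T|).\tag{11}$$
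Put
$$W_N=\min\{1,|T|/N\}^3,\qquad E_N=\mathbb E\big[W_N\big(G+\log(2+N+|T|)\big)\big].$$

**Lemma 6** *The right sides of (9) over the outer cells, together with the last terms of (10) over the inner cells, sum to at most $CE_N$. Moreover,*
$$\sum_{k\ge4N-1}\lambda_k\lesssim E_N\lesssim\frac S{N^2}\Big(1+\frac{\log(eN)}{\log(e+N^2/S)}\Big),\tag{12}$$
$$\sum_{N=1,2,4,\dots}\frac{N^2E_N}{\log(eN)}\lesssim S.\tag{13}$$

**Proof** On an outer cell $|T|\ge N/4$, so $1\lesssim W_N$. On $J_i$ with $1\le i<N$,
$$(T-t_i)^4\le(2i/N)^{12}=2^{12}(4t_i/N)^3\lesssim W_N.$$
Negative cells are symmetric, and on $J_0$ we have $T^4\le t_1|T|^3\le W_N$. With (11), this proves the first assertion.

Let $P$ project onto the orthogonal complement of the vectors $a_J,b_J$ of the inner cells. There are at most $4N-2$ such vectors, so (8) gives the first inequality in (12).

Set $u=S/N^2$. We have
$$\log(2+N+|T|)\lesssim\log(eN)+\log(1+|T|/N),$$
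and $W_N(1+\log(1+|T|/N))\lesssim T^2/N^2$. Therefore
$$E_N\lesssim u+\log(eN)\,\mathbb EW_N,\qquad\mathbb EW_N\le u.$$
This proves (12) when $u\ge1$.

When $u<1$, the event $B=\{|T|>Nu^{1/4}\}$ has probability at most $\sqrt u$. Applying (5) to $\log(1+u^{-1/2})1_B$ gives $\mathbb E(T^21_B)\le3S/\log(1+u^{-1/2})$. Off $B$ we have $W_N\le u^{1/4}T^2/N^2$. Thus
$$\mathbb EW_N\le u^{5/4}+\frac{3u}{\log(1+u^{-1/2})}\lesssim\frac u{\log(e+1/u)},$$
which completes (12).

Finally, summing separately over $N\le|T|$ and $N>|T|$ gives
$$\sum_{N=1,2,4,\dots}N^2W_N\big(1+\log(1+|T|/N)\big)\lesssim T^2.$$
So the left side of (13) is at most $C\,\mathbb E(T^2(1+G))\lesssim S$. ■

### 3.3 Proof of Theorem 2

We first show that
$$\operatorname{tr}\Omega\lesssim\log(1+S).\tag{14}$$
Use (8) with $N=1$ and $P=I$. If $S>1/32$, apply (9) to every cell. By (11), the sum is at most $C\,\mathbb E(G+\log(3+|T|))\lesssim\log(1+S)$.

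If $S\le1/32$, the only inner cell $J=(-1/4,1/4)$ has $1-q_J\le16S\le1/2$. Since $\mathbb EZ=0$ and $\operatorname{cov}Z\preceq I$, we have $|a_J|^2\le16S$ and $|b_J|^2\le S$. Lemmas 5 and 6 give $\operatorname{tr}\Omega\lesssim S+E_1\lesssim S$. This proves (14).

For (2), use (14) for $k\le3$. Group the other indices into blocks $4N\le k<8N$ with $N=1,2,4,\dots$, and apply (12) and (13).

The second bound in (3) follows from (14), as does the first when $k<8$. For $k\ge8$ take $N=\lfloor k/8\rfloor$. Then $k\lambda_k/2\le\sum_{j\ge4N-1}\lambda_j$, and (12) applies.

It remains to prove (4). By (14) we may assume $S\le e^{-16}$. Take $N=\lfloor\sqrt{\log(1/S)}\rfloor$ and $r=N/4\ge1$. Merge the inner cells into $J=(-r,r)$, and let $P$ project onto the orthogonal complement of $\mathbb E(ZT1_J)$. By Lemma 6, the outer cells contribute at most $CS/\log(1/S)$ to (8).

Since $\mathbb P(|T|<1)\ge1/2$, we have $\rho_J(y)\gtrsim\phi(y)e^{-|y|}$. For $|t|\le r$, Taylor's formula gives
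$$\Big|\frac{\phi(y-t)}{\phi(y)}-1-yt\Big|\lesssim t^2e^{(r+1)(|y|+1)}.$$
By (5), $\mathbb E(|v\cdot Z|T^2)\lesssim S$ for unit $v$. This also gives $|\mathbb E(Z1_J)|=|\mathbb E(Z1\{|T|\ge r\})|\lesssim S$. Hence $|PM_J(y)|\lesssim S\phi(y)e^{(r+1)(|y|+1)}$, and
$$\mathcal D_J(P)\lesssim S^2\int\phi(y)e^{(2r+3)(|y|+1)}dy\lesssim S^2e^{4r^2}\le S^{7/4}.$$
Now (8) with $n=1$ gives (4). ■

## 4. Regression Functions that Attain the Bounds

The upper bound in Theorem 3 follows from (3) and (4). For $S<1$ these give $\lambda_d\lesssim S/d^3$ and $\lambda_d\lesssim S/(d\log(e/S))$. For $1\le S\le d^2$ use the first bound in (3) and $\log(ed^2/S)\le2\log(ed)$. For $S>d^2$ use the other two bounds in (3).

For the converse let $d\geq2$, $X\sim N(0,I_d)$ and $\sigma=1$, and let $\phi$ be the standard normal density. Write $h(s)=\min\{1,\max\{s,0\}\}$. In each of the three regimes we construct a bounded Lipschitz function with
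$$\Gamma\preceq\frac S{2d}\,I,\qquad\Omega\succeq c\,\Psi_d(S)\,I.\tag{15}$$
Section 4.5 then makes the function smooth and adjusts $\Gamma$ exactly.

The response will record the positions and signs of large coordinates. Huang et al. (2023) also use a response of this kind. The difficulty here is to do so with the smallest possible gradient. We use the standard fact that the largest of $b$ independent $|N(0,1)|$ variables exceeds $c\sqrt{\log(2b)}$ with probability at least $3/4$.

### 4.1 Encoding Signs in the Response

**Lemma 7** *There is an absolute constant $D\ge1$ with the following property. Let $g$ and $\eta_1,\dots,\eta_d$ be even in each coordinate, with $0\le\eta_i\le1$. Let $n_1,\dots,n_d\ge H\ge1$ be distinct integers such that $g=n_i$ wherever $\eta_i>0$. Suppose that, for all $i$ and all intervals $J$ of length one,*
$$\mathbb E(|X_i|\eta_i)\ge\alpha>0,\qquad\mathbb P(g\in J\setminus\{0\})\le\beta,\qquad\phi(H)\le\beta.$$
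*Then $f=Dg+\sum_i\operatorname{sign}(x_i)\eta_i$ has $\Omega\succeq c\,\alpha^2\beta^{-1}I$.*

**Proof** The sets $\{\eta_i>0\}$ are disjoint. Off the $i$-th set, changing the sign of $x_i$ does not change $f$. So $M_i(y)=\mathbb E(X_i\phi(y-f(X)))$ equals $w_i(y-Dn_i)$, where
$$w_i(y)=\phi(y)\,\mathbb E\big(|X_i|e^{-\eta_i^2/2}\sinh(y\eta_i)\big).$$
Put $\alpha_i=\mathbb E(|X_i|\eta_i)$. Then $w_i(y)\ge e^{-1/2}\alpha_iy\phi(y)$ for $y\ge0$, and $|w_i(y)|\lesssim\alpha_ie^{-y^2/4}$ for all $y$.

Consider the Gram matrix of the functions $M_i/\alpha_i$ in $L^2[DH,\infty)$. Its diagonal entries are at least $c$. Its other entries are at most $Ce^{-D^2(n_i-n_j)^2/8}$ in absolute value. For a large absolute $D$, diagonal dominance gives
$$\int_{DH}^\infty(v\cdot M)^2dy\gtrsim\alpha^2|v|^2.$$
Also $f=0$ where $g=0$, and $|f-Dg|\le1$. Hence the density of $Y$ is at most $\phi(y)+C\beta$, which is $O(\beta)$ on $[DH,\infty)$. Formula (7) completes the proof. ■

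### 4.2 Weak Signal: $S<1$

Let $\tau$ be such that $q=\mathbb P(|X_1|>\tau)\le1/(2d)$. Then $\tau>1$. By Mills' ratio, $q\asymp\phi(\tau)/\tau$ and $\mathbb P(|X_1|>\tau+2/\tau)\gtrsim q$. Put $H=d+\lceil\tau\rceil$, $n_i=H+i$, and
$$\Delta_i=|x_i|-\max\{\tau,\max_{j\ne i}|x_j|\},\qquad g=\sum_in_ih(\tau\Delta_i),\qquad\eta_i=h(\tau\Delta_i-1).$$
At most one $\Delta_i$ is positive. We check the hypotheses of Lemma 7. First,
$$\mathbb E(|X_i|\eta_i)\ge\tau\,\mathbb P(|X_i|>\tau+2/\tau)\,(1-q)^{d-1}\gtrsim\tau q.$$
Each nonzero atom of $g$ has mass at most $q$. The variable $\tau\Delta_i$ has density at most $2\phi(\tau)/\tau\lesssim q$ on $(0,1)$, so the continuous part of the law of $g$ has density at most $Cdq/H\lesssim q$. Also $\phi(H)\le\phi(\tau)e^{-\tau}\lesssim q$. Lemma 7 gives $\Omega\succeq cq\tau^2I$.

Almost everywhere, $\nabla f$ has at most two nonzero entries. Each is $O(H\tau)$, and the $j$-th vanishes unless $|x_j|>\tau$. Therefore
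$$\Gamma\preceq2\operatorname{diag}\big(\mathbb E(\partial_jf)^2\big)\preceq Cq\tau^2(d^2+\tau^2)I.$$
The quantity $q\tau^2(d^2+\tau^2)$ is at least $1$ when $q=1/(2d)$, and it is always at most $Cd^2e^{-\tau^2/4}$. By continuity we can make it equal to $c_1S/d$, with $c_1$ a small absolute constant. Then $\Gamma\preceq(S/2d)I$ and $\tau^2\lesssim d^2+\log(1/S)$. So $q\tau^2\gtrsim\Psi_d(S)$, and (15) holds.

### 4.3 Moderate Signal: $1\le S\le d^2$

Selecting the largest of all $d$ coordinates is too costly in this regime. Instead, the radius of $x$ selects a small block of coordinates, and the direction of $x$ selects the largest coordinate within that block.

#### 4.3.1 The Radius

Let $R=|X|$ have density $\psi$ and survival function $\bar F$. Its mode is $r_0=\sqrt{d-1}$. The function $-(\log\psi)''=1+(d-1)/r^2$ is at least $2$ below $r_0$ and lies in $[1,2]$ above $r_0$. Thus $\psi(r_0-z)\le\psi(r_0+z)$ for $z\geq0$, and so $\bar F(r_0)\ge1/2$.

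For $r=r_0+z$ and $z,s\ge0$, the same bounds give
$$\psi(r)e^{-2zs-s^2}\le\psi(r+s)\le e^{-z^2/2}\psi(r_0+s).$$
Integrating in $s$ yields $\psi(r)/(1+z)\lesssim\bar F(r)\le e^{-z^2/2}$. Hence
$$\psi(r)\lesssim\bar F(r)\sqrt{\log(e/\bar F(r))}\qquad(r\ge r_0).\tag{16}$$
The variable $V=\bar F(R)$ is uniform on $[0,1]$. It is independent of $\theta=\sqrt d\,X/R$, and $\mathbb E\theta\theta^T=I$.

#### 4.3.2 The Direction

Put $b=\lfloor d^{1/6}\rfloor$, $m=\lceil d/b\rceil$ and $\delta=1/(24b^2)$. Cover $\{1,\dots,d\}$ by blocks $B_0,\dots,B_{m-1}$ of size $b$, allowing overlaps. For $i\in B_j$ let $r_{ij}\in\{1,\dots,b\}$ be its position in the block. With $\max\emptyset=0$, define
$$\Delta_{ij}(\theta)=|\theta_i|-\max_{l\in B_j\setminus\{i\}}|\theta_l|,\qquad\ell_j(\theta)=b+\sum_{i\in B_j}r_{ij}\,h(\Delta_{ij}(\theta)/\delta).$$
At most one summand is nonzero. So $\ell_j\in[b,2b]$, and its Lipschitz constant is $O(b/\delta)=O(\sqrt d)$.

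Let $\Delta_j^*=\max_{i\in B_j}\Delta_{ij}\ge0$. The density of $|X_i|$ is at most one, so $\mathbb P(\Delta_j^*(X)<2t)\le2bt$. Since $\mathbb P(R\le2\sqrt d)\ge3/4$ and $R$ is independent of $\theta$, it follows that $\mathbb P(\Delta^*_j(\theta)<t)\le3bt$. In particular $\mathbb P(\Delta_j^*(\theta)<2\delta)\le1/(4b)$.

By symmetry within the block, for every unit interval $J$ and every $i\in B_j$,
$$\mathbb P(\ell_j\in J)\lesssim\frac1b,\qquad\mathbb E\big(|\theta_i|\,h(\Delta_{ij}(\theta)/\delta-1)\big)\gtrsim\frac{\sqrt{\log(2b)}}b.\tag{17}$$
For the second bound, sum over $i\in B_j$ and intersect the three events $\Delta_j^*(\theta)\ge2\delta$, $R\le2\sqrt d$ and $\max_{l\in B_j}|X_l|\ge c\sqrt{\log(2b)}$. Their intersection has probability at least $1/4$.

#### 4.3.3 The Regression Function

Fix $0<u\le1/4$ and put $s=m(1-V/u)$. Define a continuous function $g$ as follows.

- For $V\ge2u$, set $g=0$.
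- For $u\le V\le2u$, set $g=d(2-V/u)$.
- For $j\le s\le j+1$ with $0\le j<m$, let $g-d-3bj$ interpolate linearly between the values $0,\ \ell_j(\theta),\ \ell_j(\theta),\ 3b$ at $s-j=0,\ \frac13,\ \frac23,\ 1$.

Let $\chi$ be the tent function of height one supported on $[1/3,2/3]$. For each $i$ choose one block $B_j$ containing it, and set
$$\eta_i=\chi(s-j)\,h(\Delta_{ij}(\theta)/\delta-1),\qquad n_i=d+3bj+b+r_{ij}.$$
The $n_i$ are distinct, and $g=n_i$ where $\eta_i>0$. Let $f$ be the function of Lemma 7, with $H=d$.

We first bound $\Gamma$. The function $f$ vanishes unless $V\le2u$, and there $R\ge r_0\ge\sqrt{d/2}$. Since $|\partial f/\partial V|\lesssim d/u$, (16) bounds the radial derivative by $Cd\sqrt{\log(e/u)}$. The tangential gradient is $O(\sqrt d)$. By the independence of $V$ and $\theta$,
$$\Gamma\preceq Cu\Big(d^2\log(e/u)\,\frac{\mathbb E\theta\theta^T}d+dI\Big)\preceq Cd\,u\log(e/u)\,I.$$
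Choose $u$ with $u\log(e/u)=c_1S/d^2$, where $c_1\le1/4$ is a small absolute constant. Then $\Gamma\preceq(S/2d)I$ and
$$u\gtrsim\frac S{d^2\log(ed^2/S)}\gtrsim d^{-3}.$$

Next we check Lemma 7 with $\beta=Cu/d$. Note that $d\le mb\le2d$. The region $u\le V\le2u$ contributes density $u/d$ to the law of $g$. The variable $s$ has density $u/m$ on $[0,m]$, and a unit interval meets the ranges of $g$ for at most two values of $j$. The sloping pieces have slope at least $3b$, so they give the interval mass $O(u/(mb))$. The flat pieces do the same, by (17). Finally $\phi(d)\lesssim d^{-4}\lesssim u/d$.

Since $\mathbb E\chi(s-j)=u/(6m)$ and $|X_i|\ge|\theta_i|/\sqrt2$ where $\eta_i>0$, (17) gives
$$\mathbb E(|X_i|\eta_i)\gtrsim\frac ud\sqrt{\log(ed)}.$$
Lemma 7 now gives $\Omega\succeq c\,(u/d)\log(ed)\,I$, which proves (15).

### 4.4 Strong Signal: $S>d^2$

For $1\le m\le d$, list the vectors in $\{0,\pm1\}^d$ with exactly $m$ nonzero entries as $z_1,\dots,z_N$. Then $N\ge2d$ and $\log N\le e_m$, where $e_m=m\log(2ed/m)$.

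Let $z^*$ be the vector maximizing $z_n\cdot X$. Symmetry under signed permutations gives
$$\mathbb E(z^*z^{*T})=\frac mdI,\qquad\mathbb E(Xz^{*T})=aI.$$
Here $da$ is the expected sum of the $m$ largest $|X_i|$. Taking maxima in $m$ disjoint blocks gives the lower bound below, and Cauchy–Schwarz gives the upper bound:
$$\frac md\sqrt{\log(2ed/m)}\lesssim a\le\sqrt{m/d}.$$

Put $L=C_0N^5$ with $C_0$ a large absolute constant, and define
$$f(x)=L\sum_{n=1}^Nn\,h\Big(L\big(z_n\cdot x-\max_{l\ne n}z_l\cdot x\big)\Big).$$
Let $\hat z(Y)=z_n$, where $n\in\{1,\dots,N\}$ is nearest to $Y/L$. Then $\hat z=z^*$ unless the two largest scores $z_n\cdot X$ differ by less than $1/L$, or $|\xi|\ge L/2$. These events have total probability at most $N^2/L+4/L^2\le2N^2/L$. For unit $v$ and large $C_0$ it follows that
$$\|v\cdot(\hat z-z^*)\|_{L^2}\le2\sqrt{2dN^2/L}\le\frac1{\sqrt{C_0}\,d}\le\frac a2.$$
Since $\hat z$ is a function of $Y$,
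$$v^T\Omega v\ge\frac{\big(\mathbb E(v\cdot X)(v\cdot\hat z)\big)^2}{\mathbb E(v\cdot\hat z)^2}\gtrsim\frac{a^2d}m\gtrsim\frac{e_m}d.$$
Also $|\nabla f|\le2\sqrt d\,NL^2$. Hence $2d\,\Gamma\preceq e^{C_1e_m}I$ for an absolute constant $C_1$.

Choose the largest $m\le d$ with $C_1e_m\le\log S$. Since $e_{m+1}\le2e_m$ and $e_d\ge d$, we have $e_m\gtrsim\min\{d,\log S\}$, and (15) follows. If no such $m$ exists, then $\log S\lesssim\log(ed)$. In that case the function of Section 4.3 built for the value $d^2$ already satisfies (15).

### 4.5 Prescribing the Gradient Outer Product

Small, rapid oscillations increase $\Gamma$ and hardly change $\Omega$. This lets us turn matrix inequalities into identities.

**Lemma 8** *Let $f_0$ be bounded and Lipschitz. Let $F$ be a continuous map of the symmetric matrices to themselves with $F(\Omega(f_0))\succ\Gamma(f_0)$. Then there are bounded, Lipschitz, $C^\infty$ functions $f$ with $\Gamma(f)=F(\Omega(f))$ and with $\Omega(f)$ arbitrarily close to $\Omega(f_0)$.*

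**Proof** The matrix $\Omega(f)$ is continuous under uniformly bounded pointwise convergence of $f$. This follows from dominated convergence in (7), because $|M|^2/\rho\le\mathbb E(|X|^2\phi(y-f(X)))$. Mollification also changes $\Gamma$ arbitrarily little, so we may assume that $f_0$ is smooth.

Let $\mathcal B$ be a closed ball of positive definite matrices centered at $Q_0=F(\Omega(f_0))-\Gamma(f_0)$. For $Q\in\mathcal B$ set
$$f_Q(x)=f_0(x)+\sqrt2\,\epsilon\sum_{j=1}^d\sin\big((Q^{1/2}x)_j/\epsilon\big).$$
As $\epsilon\to0$, we have $\Omega(f_Q)\to\Omega(f_0)$ uniformly on $\mathcal B$. The Riemann–Lebesgue lemma gives $\Gamma(f_Q)\to\Gamma(f_0)+Q$. This limit is also uniform, since all the nonzero frequencies involved tend to infinity uniformly on $\mathcal B$.

Thus the continuous map $Q\mapsto Q-\Gamma(f_Q)+F(\Omega(f_Q))$ tends uniformly to $Q_0$. For small $\epsilon$ it maps $\mathcal B$ into itself. Brouwer's theorem gives a fixed point $Q$, and $f_Q$ is the required function. ■

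**Proof of Theorem 3** The upper bound was proved at the start of this section. For the converse, apply Lemma 8 to a function satisfying (15), with $F$ constant and equal to $(S/d)I$. ■

**Proof of Corollary 4** Put $S=\operatorname{tr}(\Sigma\Gamma)/\sigma^2$. Under (1) the eigenvalues of $\Sigma\Gamma$ are $\kappa\lambda_k$, so balance gives $\kappa\lambda_d\ge\omega\sigma^2S/d$. By (3), $\lambda_d\lesssim S\log(ed)/d^3$. This proves the lower bound on $\kappa$.

For the converse take $\sigma=1$ and a function $f_0$ satisfying (15) with $S=d^2$. If $\kappa=Cd^2/\log(ed)$ with $C$ large, then $\kappa\,\Omega(f_0)\succ\Gamma(f_0)$. Lemma 8 with $F(\Omega)=\kappa\Omega$ gives a model with $\Gamma=\kappa\Omega$ and $\lambda_d\gtrsim\log(ed)/d$. In this model $\operatorname{tr}\Gamma\le\kappa d$, so (14) gives $\operatorname{tr}\Omega\lesssim\log(ed)$. Hence $\lambda_d\gtrsim\operatorname{tr}\Omega/d$, and the model is balanced with an absolute $\omega$. ■

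## 5. Discussion

With one direction and a linear link, $\Gamma$ and $\Omega$ carry the same information. With $d$ equally important directions and a fixed total signal, each direction has strength of order $1/d$ in $\Gamma$. The weakest direction has strength at most of order $1/d^3$ in $\Omega$, whatever the link, and some links attain this order. This quantifies the advantage of gradient methods that Wu et al. (2010) described qualitatively.

Our results concern the population matrices and do not compare the costs of estimating them. The upper bounds (2) and (3) hold under (D) and (N), while the matching examples are Gaussian. The best numerical constants remain open, as does the exact order for other fixed designs and noise laws.
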